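# The Price of Optional Stopping in User-level Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cummings, Feldman, McMillan and Talwar showed how to estimate a population mean under user-level differential privacy when $n$ users hold different numbers of Bernoulli samples with different biases. They assume that a user's sample size is independent of the user's data. We determine how much of their guarantee survives when users decide when to quit by looking at their own past outcomes.

Suppose that $\epsilon\le1$, the mean lies in $[1/3,2/3]$, and the biases have $q$-th central moment at most a known $\sigma^q$, where $q\ge2$. For each $t\le K$ we are given a lower bound on the expected number of users who supply $t$ samples, and this bound is at least $C_q\log^2(2K)/\epsilon$ and at most $0.99n$. We find the minimax error over all stopping rules that meet these bounds, up to a factor depending only on $q$.

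Two separations follow. Under a variance bound, early stopping by one percent of the users can raise the error from $\sigma n^{-1/2}$ to $\sigma n^{-1/4}$. For identical users, stopping is free without privacy but can cost a factor $\log K$ when $\epsilon$ is small. For sub-Gaussian biases, we show that a new estimator recovers the independent-size rate up to polylogarithmic factors.

## 1 Introduction

The amount of data a person contributes is often a consequence of the data. Consider measuring how often users accept a keyboard's suggestions, the running example of Cummings et al. (2022), henceforth CFMT. Each user has an acceptance rate $p_i$ drawn from a meta-distribution $\mathcal D$ and produces $k_i$ Bernoulli samples. The analyst wants the mean $p$ of $\mathcal D$. A user who gets a run of bad suggestions may well switch the feature off.

CFMT give a private estimator that weights each user's average by a function of $k_i$, and prove it nearly optimal among unbiased estimators under concentration and regularity assumptions. They describe the independence of $k_i$ and $p_i$ as crucial, note that it will often fail, and leave other assumptions to future work.

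We study a mild failure of independence, in which $k_i$ is a *stopping time* of the user's own samples. The rule never sees $p_i$, so it cancels from every likelihood ratio, and one might expect it to be harmless. We show that it is not, and we compute its cost.

Let $S(m)$ be the guaranteed expected number of samples that remain when every user is truncated to $m$ samples, and put
$$V(m)=\frac1{\sqrt{S(m)}}+\frac{\sqrt m}{\epsilon S(m)},\qquad R_q=\min_{1\le m\le K}\Big\{\sigma^q(m-1)^{(q-1)/2}+V(m)\Big\}.$$

**Summary of results.** All results concern the error achievable with probability $2/3$, for $\epsilon\le1$ and $p\in[1/3,2/3]$. We assume that at least $C\log^2(2K)/\epsilon$ users are expected to reach the largest size $K$. The estimators know the tail class, $\sigma$, and the lower bounds on sizes. They do not know the stopping rule, and they keep the sizes private.

- **The minimax rate [Theorems 3.5 and 4.1].** If $\mathbb E|p_i-p|^q\le\sigma^q$ with $q\ge2$, the minimax error is $\Theta_q(R_q)$. The lower bound covers biased estimators and approximate privacy, and holds even if the rule is revealed.

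- **A polynomial price from heterogeneity [Example 1].** Let $\epsilon=1$ and $n^{-1/2}\le\sigma\le n^{-1/(2q)}$, and let 99% of users supply $\lceil\sigma^{-2}\rceil$ samples. The error is $O(\sigma/\sqrt n)$ for independent sizes and $\Theta_q(\sigma n^{-(q-1)/(2q)})$ under stopping.

- **A logarithmic price from privacy [Example 2].** For $\sigma=0$, $\epsilon=n^{-1/2}$ and power-law sizes, stopping costs a factor $\Omega(\log K)$. In this example the whole benefit of weighting users by size disappears.

- **Concentration limits the damage [Theorem 3.7 and Corollary 5.1].** For sub-Gaussian $\mathcal D$, the rate of CFMT's ideal estimator remains achievable up to $\operatorname{polylog}(nK)$. With $q$ moments the loss is $O_q(n^{1/(2q)}\log 2K)$, and the examples show that neither factor can be dropped.

We do not determine the exact power of the logarithm in the sub-Gaussian case.

### 1.1 Related Work

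User-level private mean estimation is well understood for equal sample sizes (Levy et al., 2021; Agarwal et al., 2025; Lowy, 2026). Unequal sizes are treated by CFMT, by Zhao et al. (2024), and in the local model by Pla et al. (2024). In all of these works the sizes are fixed or independent of the samples. Truncating users to $m$ samples is the contribution bounding studied by Amin et al. (2019).

In the terminology of Rubin (1976), our samples are missing at random. The bias of stopped averages is classical (Girshick et al., 1946; Nie et al., 2018), and poor overlap is known to cause slow rates in missing-data problems (Khan and Tamer, 2010). The closest model we know is that of Adusumilli et al. (2026), who study non-private empirical Bayes estimation of individual effects from many adaptive experiments. Our target is the population mean, which requires extrapolating from the states that the rule lets us see.

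We borrow several tools. The pair of meta-distributions in our lower bound is the usual rare-outlier pair (Barber and Duchi, 2014). Lemma 4.2(a) is a form of the private testing bound of Canonne et al. (2019). The exponent $(q-1)/(2q)$ is that of locally private mean estimation (Duchi et al., 2018), because our stopping rule bounds each user's likelihood ratio just as a local randomizer does. Example 2 rests on the classical fact that a martingale's $L^1$ norm controls its square function only weakly (Burkholder, 1973). The estimators use local polynomial regression, Remez-type and three-circles arguments, and iterative localization as in Biswas et al. (2020).

## 2 Model and Preliminaries

The $n$ users are i.i.d., so we usually drop the user index. A user draws $p_i\sim\mathcal D$, an i.i.d. $\mathrm{Ber}(p_i)$ stream $x^1,x^2,\dots$, and a seed independent of both. Let $\mathcal F_t$ be generated by the seed and the first $t$ bits. A *rule* is a stopping time $k\in\{0,\dots,K\}$ of this filtration, and the user's data is the ordered string $(x^1,\dots,x^k)$. The seed lets different users behave differently. When $k$ depends on the seed alone, we say that sizes are *independent*. This is the CFMT model with random sizes.

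Fix an *envelope* $0.99\ge G_1\ge\dots\ge G_K>0$. A pair consisting of $\mathcal D$ and a rule is *admissible* if $\mathcal D$ has mean $p\in[1/3,2/3]$ and $\Pr(k\ge t)\ge G_t$ for all $t\le K$. For $\sigma\in[0,1]$ and $q\ge2$ we consider two classes of distributions on $[0,1]$:
$$\mathcal M_q(\sigma):\ \mathbb E|p_i-p|^q\le\sigma^q,\qquad \mathcal{SG}(\sigma):\ \Pr(|p_i-p|>u)\le2e^{-u^2/\sigma^2}\ \text{ for all }u>0 .$$
For $\sigma=0$, both consist of point masses.

### 2.1 Differential Privacy and Minimax Error

Two datasets are neighbours if they differ in one user's string, whose length may also change. An estimator $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all neighbours $D,D'$ and events $E$. We take $0<\epsilon\le1$, and write $\epsilon$-DP when $\delta=0$.

The *error* of an estimator on a class is the infimum of the $\alpha$ such that it is within $\alpha$ of $p$ with probability at least $2/3$, for every admissible pair with $\mathcal D$ in the class.

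Let $S(m)=n\sum_{t\le m}G_t$, define $V$ and $R_q$ as above, and put
$$U(m)=\min_{1\le t\le m}V(t),\qquad K_\sigma=\min\{K,\lceil\sigma^{-2}\rceil\},\qquad \mathcal L=\log(4nK).$$
We always assume $\epsilon nG_K\ge1$. Together with the concavity of $S$, this gives
$$V(m')\le\sqrt{m/m'}\,V(m)\ \ (m'\le m),\qquad (nm)^{-1/2}\le V(m)\le2/\sqrt m.\tag{1}$$
The upper bounds require, for a large enough constant $C$,
$$\epsilon nG_K\ge C\log^2(2K).\tag{2}$$
Positive constants $c,C$ may change from line to line. They may depend on $q$ in statements about $\mathcal M_q$ and are otherwise absolute. Unsubscripted norms are Euclidean or operator norms.

## 3 Private Estimators

Weights that depend on $k$ are unsafe under stopping, because $k$ depends on the bits being weighted. We instead regress each bit on the bits before it. The regression function does not depend on the rule, and its value at the empty history determines $p$.

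### 3.1 Regressing the Next Bit on the Past

Fix $m=2^J\le K$ and a pilot estimate $\theta\in[1/3,2/3]$. In this subsection we assume
$$|\theta-p|\le1/\sqrt m,\qquad \operatorname{Var}(\mathcal D)\le1/(72m).\tag{3}$$
Let $W_t=\sum_{s\le t}(x^s-\theta)$ and $y=p_i-p$. The likelihood ratio of bias $p+y$ to bias $p$ after $t$ bits is $\ell(y;t,W_t)$, where
$$\ell(y;t,w)=\Big(1+\frac yp\Big)^{\theta t+w}\Big(1-\frac y{1-p}\Big)^{(1-\theta)t-w}.$$
By Bayes' rule, $\mathbb E[x^{t+1}-\theta\mid\mathcal F_t]=g(t,W_t)$, where
$$g(t,w)=p-\theta+\frac{\mathbb E_y[y\,\ell(y;t,w)]}{\mathbb E_y[\ell(y;t,w)]},\qquad g(0,0)=p-\theta .$$

Put $m_j=2^j$. Divide time into blocks $I_0=\{0\}$ and $I_j=\{m_j/2,\dots,m_j-1\}$ for $1\le j\le J$. A time $t\in I_j$ is *active* if $k>t$ and $\max_{s\le t}|W_s|\le B\sqrt{m_j}$, where $B\ge2$ is an absolute constant fixed in the proof of Lemma 3.3. The indicator $A_t$ of this event is $\mathcal F_t$-measurable and can be computed from the user's string.

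Let $\Pi_d$ be the real polynomials in $(t,w)$ of total degree at most $d$. For $j\ge1$, let $\phi_j(t,w)$ be the vector of monomials
$$(t/m_j)^a\,\big(w/(B\sqrt{m_j})\big)^b,\qquad a+b\le d,$$
with the constant first. Let $\beta_j(Q)$ be the coefficient vector of $Q\in\Pi_d$ in this basis. For $j=0$, set $\phi_0=1$ and $\beta_0(Q)=Q(0,0)$. Then $\|\beta_j(Q)\|$ is nondecreasing in $j$.

Evaluating $\phi_j$ at $(t,W_t)$, define the per-user statistics
$$\Phi_j=\sum_{t\in I_j}A_t\,\phi_j\phi_j^\top,\qquad X_j=\sum_{t\in I_j}A_t\,\phi_j\cdot(x^{t+1}-\theta).$$
Write $\Gamma_j=\mathbb E\Phi_j$, $b_j=\mathbb EX_j$ and $\mu=\mathbb E[k\wedge m]\ge S(m)/n$. Finally, let
$$\|Q\|_j^2=\mathbb E\sum_{t\in I_j}A_tQ(t,W_t)^2=\beta_j(Q)^\top\Gamma_j\beta_j(Q).$$

The next four lemmas are proved in Appendix A. The first shows that $X_j$ has low sensitivity, although it may contain $m_j/2$ terms.

**Lemma 3.1.** *For every string, the entries of $\Phi_j$ are at most $m_j$ in absolute value, and those of $X_j$ are at most $C(d+1)\sqrt{m_j}$. These bounds do not need (3). The entries of $\Phi_j$ have second moment at most $m_j\mu$. For fixed vectors with $\|v_j\|\le1$, we have $\mathbb E(\sum_jv_j^\top X_j)^2\le C(d+1)^2\mu$.*

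The main difficulty is that the rule controls the design matrices $\Gamma_j$. However, it can distort the design at a scale only by stopping many users. Let $\Pr_*$ denote probability under the same rule when every user has bias exactly $p$. Put
$$a_j=m_j\Pr\nolimits_*(k\ge m_j),\qquad \bar a_j=\sum_{i\le j}2^{i-j}a_i,$$
and call $j\le J$ *regular* if $\bar a_j\le4a_j$.

**Lemma 3.2.** $\sum_{j\text{ regular}}a_j\ge c\mu$.

**Lemma 3.3.** *If $j$ is regular and $m_j\ge C(d+1)^2$, then $\|1\|_j^2\le Ca_j$, and every $Q\in\Pi_d$ satisfies $a_j\|\beta_j(Q)\|^2\le C^{d+1}\|Q\|_j^2$.*

**Lemma 3.4.**

*(a) Let $\mathcal D\in\mathcal M_q(\sigma)$, $\sigma^2m\le c$ and $d=(\lceil q\rceil-2)(\lceil q\rceil-1)$. For each $j$ there is $Q_j\in\Pi_d$ with $Q_j(0,0)=p-\theta$ and $\|\beta_j(Q_j)\|\le C/\sqrt m$, such that $|g-Q_j|\le C\sigma^q(m-1)^{(q-1)/2}$ at active times in $I_j$.*

*(b) Let $\mathcal D\in\mathcal{SG}(\sigma)$, $\sigma^2m\le c/\mathcal L$ and $d=\lceil C\mathcal L\rceil$. There is $Q\in\Pi_d$ with $\|\beta_J(Q)\|\le C_0/\sqrt m$, for an absolute constant $C_0$, such that $|g-Q|\le1/(n\sqrt m)$ at the origin and at all active times.*

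### 3.2 Bounded Moments

> **Algorithm 1: Refine$(\theta,m)$.** Use two fresh groups of $N$ users, and take $d$ from Lemma 3.4(a).
>
> 1. For each $j\le J$, release the first group's average of $\Phi_j$ as a symmetric matrix $\tilde\Gamma_j$, using the Laplace mechanism with budget $\frac\epsilon4\sqrt{m_j/m}$.
> 2. Let $\lambda_j=\max\{0,\lambda_{\min}(\tilde\Gamma_j)\}$ and $v_j=\lambda_j\tilde\Gamma_j^{-1}e_1$, with $v_j=0$ if $\lambda_j=0$.
> 3. Release the second group's average of $Y=\sum_jv_j^\top X_j$ as $\tilde Y$, adding Laplace noise of scale $C\sqrt m/(\epsilon N)$.
> 4. Return $\theta+\tilde Y/\sum_j\lambda_j$, or $\theta$ if the denominator is zero.

The budgets in Step 1 sum to at most $\epsilon$. Since $\|v_j\|\le1$, Lemma 3.1 gives $|Y|\le C\sqrt m$ on every string. Hence the algorithm is $\epsilon$-DP. For $q=2$ we have $d=0$, and the algorithm is essentially a noisy pooled average of the active bits.

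**Theorem 3.5.** *Let $q\ge2$ and assume (2). There is an $\epsilon$-DP estimator with error at most $C_qR_q$ on $\mathcal M_q(\sigma)$.*

The proof, in Appendix B, applies the following lemma at increasing scales.

**Lemma 3.6.** *Let $\mathcal D\in\mathcal M_q(\sigma)$, $|\theta-p|\le1/\sqrt m$ and $\epsilon NG_K\ge C$. Suppose that $m=1$ or $\sigma^2m\le c$. With probability at least $0.9$, Algorithm 1 is within $C\big(\sigma^q(m-1)^{(q-1)/2}+V_N\big)$ of $p$, where $V_N=(N\mu)^{-1/2}+\sqrt m/(\epsilon N\mu)$.*

### 3.3 Extension: Sub-Gaussian Meta-distributions

**Theorem 3.7.** *Assume (2). There is an $\epsilon$-DP estimator with error at most $\mathcal L^C\,U(K_\sigma)$ on $\mathcal{SG}(\sigma)$.*

Lemma 3.4(b) needs degree $\Theta(\mathcal L)$, and at that degree Lemma 3.3 loses a polynomial factor. We therefore fit one polynomial at all scales together. Each regular scale shrinks the logarithm of the excess error by a constant factor, so $O(\log\mathcal L)$ scales remove the loss. The proof is in Appendix B.

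## 4 Optimality and Lower Bounds

**Theorem 4.1.** *Let $q\ge2$, $\epsilon nG_K\ge1$ and $\delta\le\epsilon$. Every $(\epsilon,\delta)$-DP estimator has error at least $cR_q$ on $\mathcal M_q(\sigma)$ and at least $cU(K_\sigma)$ on $\mathcal{SG}(\sigma)$, where $c$ is absolute. This holds even if the estimator is told the rule.*

Every estimator is $(1,1)$-DP, so the case $\epsilon=1$ is also a non-private lower bound.

We use the following testing lemma, proved in Appendix C. Let $\psi(u)=\min\{u^2,\epsilon|u|\}$.

**Lemma 4.2.** *Let $P_0$ and $P_1=(1+f)P_0$ be laws of one user's string, with $n\,\mathbb E_{P_0}\psi(f)\le10^{-6}$.*

*(a) For any $(\epsilon,\delta)$-DP estimator with $\delta\le\epsilon$, the output laws under $P_0^n$ and $P_1^n$ are within $1/10$ in total variation.*

*(b) If $P_0(E)\ge1/(\epsilon n)$, then $P_1(E)\ge0.998\,P_0(E)$.*

In the hard instance, users run a sequential likelihood-ratio test and quit once their outcomes look worse than those of a fair coin. Unusual users therefore leave before the analyst can recognize them.

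**Proposition 4.3.** *Let $1\le m\le K$, $0<\Delta\le cU(m)$ and $\Delta\le y\le1/(6\sqrt m)$, with $y=1/(6\sqrt m)$ unless $m=K$. Put $\eta=\Delta/y$. Let $\mathcal D_0$ be the point mass at $1/2$, and let $\mathcal D_1$ put mass $\eta$ at $1/2-y$ and the rest at $1/2$. There is a single rule, admissible for both, whose string laws $P_0,P_1$ satisfy the hypothesis of Lemma 4.2.*

*Proof.* We compute under $\mathcal D_0$. Write $U=U(m)$ and $G_t'=G_t/0.99$. Put
$$z_s=2x^s-1,\qquad Z_t=\sum_{s\le t}z_s,\qquad L_t=\prod_{s\le t}(1-2yz_s).$$
For any rule, $f=\eta(L_k-1)$. Let $T_\lambda$ be the first time that $L_t\ge\lambda$. Since $L$ is a nonnegative martingale of mean one,
$$\Pr(T_\lambda=\infty)\ge1-1/\lambda.\tag{4}$$

*Splitting the envelope.* Let $t_0$ be the largest $t\in\{0,\dots,m\}$ with $S(t)\le4/U^2$. For $t_0<t\le m$, the inequality $V(t)\ge U$ forces $\sqrt t/(\epsilon S(t))\ge U/2$. Also $S(t)\ge ntG_t$. Put $t_1=K$ if $t_0=m$, and $t_1=t_0$ otherwise. As $G$ is nonincreasing,
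$$G_t'\le\frac{3}{\epsilon nU\sqrt{t\wedge m}}\qquad(t_1<t\le K).\tag{5}$$
We build one rule for each part of the envelope.

*First rule.* Draw an independent $\xi$ with $\Pr(\xi\ge t)=G_t'\mathbf 1\{t\le t_1\}$ for $t\ge1$, and set $k'=\xi\wedge T_{1000}$. By (4), $\Pr(k'\ge t)\ge0.999G'_t$ for $t\le t_1$.

For $t\le m$,
$$\mathbb E(L_{t\wedge T_{1000}}-1)^2\le(1+4y^2)^t-1\le Cy^2t.$$
For $m<t\le K$ the left side is at most $2000^2=Cy^2m$, since the stopped martingale is bounded by $2000$ and $y^2m=1/36$. Hence
$$\mathbb E(L_{k'}-1)^2\le Cy^2\,\mathbb E[\xi\wedge m]\le\frac{Cy^2S(t_0)}n\le\frac{Cy^2}{nU^2}.\tag{6}$$

*Second rule.* For a constant $C_1$ chosen below, put
$$\kappa=\frac{C_1}{\epsilon nU},\qquad a=\lceil\kappa\rceil,\qquad \pi=\min\{1,\kappa\},\qquad \lambda=\min\{e^{2ya},1000\}.$$
Then $\kappa\le\pi a\le2\kappa$. With probability $\pi$ let $k''=T_\lambda\wedge K$, and otherwise let $k''=0$. We claim that, for an absolute $c_1\le1/2$ and all $1\le t\le K$,
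$$\Pr(T_\lambda\ge t)\ge\min\{0.999,\ c_1a/\sqrt{t\wedge m}\}.$$

- If $\lambda=1000$, this follows from (4).
- If $\lambda=e^{2ya}$ and $t>m$, it follows from (4), the identity $2ya=a/(3\sqrt m)$, and $1-e^{-u}\ge\min\{0.999,u/10\}$.
- If $\lambda=e^{2ya}$ and $t\le m$, use $L_s\le e^{-2yZ_s}$. The test does not stop while $Z$ stays above $-a$. By reflection, $Z$ does so up to time $t$ with probability $\Pr(-a<Z_t\le a)$. This is at least $0.999$ when $a\ge32\sqrt t$, by Chebyshev's inequality. Otherwise it is at least $c_1a/\sqrt t$, by Stirling's formula.

Thus $\Pr(k''\ge t)\ge\min\{0.999,c_1\kappa/\sqrt{t\wedge m}\}$. Taking $C_1=3/c_1$ and using (5), this is at least $0.999G_t'$ for $t>t_1$.

We have $L_{k''}\le\lambda(1+2y)\le1+Cya$ and $\mathbb EL_{k''}=1$. Also $L_{k''}=1$ outside an event of probability $\pi$. Therefore
$$\mathbb E|L_{k''}-1|=2\,\mathbb E(L_{k''}-1)_+\le C\pi ya\le\frac{Cy}{\epsilon nU}.\tag{7}$$

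*Combining the rules.* Let $k=\max\{k',k''\}$, which is a stopping time. Since $L_k$ equals $L_{k'}$ or $L_{k''}$,
$$\psi(f)\le\eta^2(L_{k'}-1)^2+\epsilon\eta|L_{k''}-1|.$$
By (6) and (7), $n\mathbb E\psi(f)\le C(\Delta^2/U^2+\Delta/U)\le10^{-6}$ when $c$ is small.

Finally, $P_0(k\ge t)\ge0.999G_t'\ge G_t\ge1/(\epsilon n)$. Lemma 4.2(b) then gives $P_1(k\ge t)\ge0.998\cdot0.999\,G_t'\ge G_t$. Both means lie in $[1/3,1/2]$, so both pairs are admissible. ∎

*Proof of Theorem 4.1.* Take $\Delta=cU(m)$ with $c\le1/12$, so that $\Delta\le1/(6\sqrt m)$ by (1). The two means differ by $\Delta$. An estimator with error below $\Delta/2$ would have output laws at distance at least $1/3$, contradicting Lemma 4.2(a). It remains to choose $m$ and $y$ so that $\mathcal D_1$ lies in the class.

For $\mathcal M_q(\sigma)$, put $h(m)=\sigma^qm^{(q-1)/2}$. If $h(K)<U(K)$, then $R_q\le2U(K)$. Take $m=K$ and $y=\Delta$, so that $\mathcal D_1$ is a point mass.

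Otherwise let $m\ge1$ be least with $h(m)\ge U(m)$. If $m=1$, then $R_q\le U(1)$. If $m>1$, then (1) gives
$$R_q\le h(m-1)+U(m)\le U(m-1)+U(m)\le3U(m).$$
Take $y=1/(6\sqrt m)$. The $q$-th central moment of $\mathcal D_1$ is
$$\big(\eta(1-\eta)^q+(1-\eta)\eta^q\big)y^q\le\Delta y^{q-1}\le h(m)y^{q-1}\le\sigma^q.$$

For $\mathcal{SG}(\sigma)$, take $m=K_\sigma$. If $m=K$, again use $y=\Delta$. Otherwise $y=1/(6\sqrt m)\le\sigma/6$. Then $\mathcal D_1$ is supported within $\sigma/6$ of its mean, so it lies in $\mathcal{SG}(\sigma)$. ∎

## 5 Examples and Comparison with Independent Sizes

In both examples $n$ is large, so (2) holds.

**Example 1 (one percent of users quit).** Let $G_t=0.99$, $\epsilon=1$, $n^{-1/2}\le\sigma\le n^{-1/(2q)}$ and $K=\lceil\sigma^{-2}\rceil$.

With independent sizes, divide a noisy sum of the averages of the users with $k=K$ by a noisy count of those users. The error is $O(\sqrt{(\sigma^2+1/K)/n}+1/n)=O(\sigma/\sqrt n)$.

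Under stopping, $V(m)\asymp(nm)^{-1/2}$. The two terms of $R_q$ balance at $m\asymp\sigma^{-2}n^{-1/q}\in[1,K]$, so the minimax error is
$$\Theta_q\big(\sigma\,n^{-(q-1)/(2q)}\big).$$
For $q=2$ and $\sigma=n^{-1/4}$, the error rises from $n^{-3/4}$ to $n^{-1/2}$. Here 99% of users supply $\sqrt n$ bits each, yet no estimator improves on averaging the first bits by more than a constant factor.

**Example 2 (identical users).** Let $\sigma=0$. For $\epsilon=1$ we have $R_q\asymp S(K)^{-1/2}$ for every envelope. This is the usual rate for $S(K)$ i.i.d. bits, so stopping is free.

Now let $G_t=1/(2\sqrt t)$, $K=\lfloor\sqrt n\rfloor$ and $\epsilon=n^{-1/2}$. Then $S(m)\le n\sqrt m$, so $V(m)\ge n^{-1/2}$ for all $m$, while $V(1)=O(n^{-1/2})$. The minimax error under stopping is $\Theta(n^{-1/2})$.

With independent sizes the error is $O(n^{-1/2}/\log n)$, as the following variant of CFMT's weighting shows. Use the first bits of half the users to privately find $\theta$ within $O(n^{-1/2})$ of $p$. For each remaining user, let $T$ be the minimum of $k$ and the first time that $|W_t|>3\sqrt k$. Release noisy averages of $W_T/\sqrt k\in[-4,4]$ and $T/\sqrt k\in[0,\sqrt K]$, reading both as zero when $k=0$. With probability $0.9$, their errors are $O(n^{-1/2})$ and $O(n^{-1/4})$ respectively.

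Conditioning on $k$, Wald's identity gives $\mathbb E[W_T/\sqrt k]=(p-\theta)\,\mathbb E[T/\sqrt k]$. Kolmogorov's inequality gives $\Pr(T=k\mid k)\ge1/2$, so $\mathbb E[T/\sqrt k]\ge\frac12\mathbb E\sqrt k\ge c\log n$. Adding the ratio of the two releases to $\theta$ achieves the stated error.

For a general comparison, let $\Pr(k\ge t)=G_t$ and $\bar k=k\wedge K_\sigma$, and define
$$\alpha_{\rm ind}=\min_{1\le m\le K_\sigma}\frac{\sqrt{S(m)+m/\epsilon^2}}{n\,\mathbb E\min\{\bar k,\sqrt{\bar km}\}}.$$
This is the standard deviation of CFMT's ideal private estimator for concentrated $\mathcal D$, with per-user variances $\asymp1/\bar k$, logarithms dropped, and sums replaced by expectations.

**Corollary 5.1.** *Under (2), the minimax error with optional stopping is at most $C_q\,n^{1/(2q)}\log(2K)\,\alpha_{\rm ind}$ on $\mathcal M_q(\sigma)$, and at most $\mathcal L^C\alpha_{\rm ind}$ on $\mathcal{SG}(\sigma)$.*

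The proof is in Appendix C.

## A Proofs from Section 3.1

We begin with three estimates. Their constants depend on $B$, whose choice below does not use them.

Let $\Omega_j=\{(t,w)\in\mathbb C^2:|t|\le m_j,\ |w|\le B\sqrt{m_j}\}$ and $w'=w+(\theta-p)t$. Expanding the logarithms gives $|\log\ell|\le C(|y||w'|+|y|^2|t|)$ for complex $|y|\le1/6$. Hence, by (3),
$$|\log\ell(y;t,w)|\le C|y|\sqrt{m_j}\qquad\text{on }4\Omega_j,\ \text{ for }|y|\le1/(6\sqrt{m_j}).\tag{8}$$

At an active time $t\ge1$, maximize the likelihood over the bias and use $\mathrm{KL}\le\chi^2$. For every $y\in[-p,1-p]$ this gives
$$\ell(y;t,W_t)\le\exp\Big(\frac{(W_t+(\theta-p)t)^2}{tp(1-p)}\Big)\le C.\tag{9}$$
At $t=0$ we have $\ell=1$.

By Chebyshev's inequality, $|y|\le1/(6\sqrt m)$ with probability at least $1/2$. So (8) and (9) imply that, at active times,
$$c\le\mathbb E_y\ell\le C,\qquad |g|\le C/\sqrt m.\tag{10}$$

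**Proof of Lemma 3.1.** At active times each monomial is at most 1 in absolute value. The entries of $\Phi_j$ are therefore bounded by $\min\{m_j,k\wedge m\}$, which proves both claims about $\Phi_j$.

If $m_j\le(d+1)^2$, the bound on $X_j$ is trivial. Otherwise fix a monomial $u^az^b$, where $u=t/m_j$ and $z=W_t/(B\sqrt{m_j})$, and let $F_t=B\sqrt{m_j}\,u^az^{b+1}/(b+1)$. Across an active step, $u\le1$ and $\max\{1,|z|\}^{d+1}\le e$. Taylor's theorem gives
$$F_{t+1}-F_t=u^az^b(x^{t+1}-\theta)+O\big((d+1)/\sqrt{m_j}\big).$$
The active times form an initial segment of $I_j$, so the sum telescopes to $O((d+1)\sqrt{m_j})$.

Finally, $\sum_jv_j^\top X_j=\sum_th_t(x^{t+1}-\theta)$, where $h_t$ is $\mathcal F_t$-measurable and $|h_t|\le(d+1)A_t$. Split $x^{t+1}-\theta$ into $g(t,W_t)$ and a martingale difference. The martingale part has second moment at most $(d+1)^2\mu$. By (10), the square of the other part is at most $C(d+1)^2(k\wedge m)^2/m\le C(d+1)^2(k\wedge m)$. ∎

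**Proof of Lemma 3.2.** Since $\sum_j\bar a_j\le2\sum_ja_j$, the irregular scales carry at most half of $\sum_ja_j$. Also $\sum_ja_j\ge\mathbb E_*[k\wedge m]$. It remains to show that $\mu\le C\,\mathbb E_*[k\wedge m]$.

Let $F_r(v)$ be the expectation of $T=k\wedge r$ on a $\mathrm{Ber}(v)$ stream. For $v\in[1/6,5/6]$, Cauchy–Schwarz and Wald's second identity give
$$|F_r'(v)|=\frac{|\mathbb E[T\sum_{s\le T}(x^s-v)]|}{v(1-v)}\le\sqrt{\frac{\mathbb ET^2\ \mathbb ET}{v(1-v)}}\le3\sqrt r\,F_r(v).$$
Thus $F_r(p+y)\le2F_r(p)$ whenever $|y|\le1/(6\sqrt r)$. For $r=1$ this holds for all $y$, since $F_1$ is constant.

Given $y$, take $r=\min\{m,\max\{1,\lfloor1/(36y^2)\rfloor\}\}$. Then
$$F_m(p+y)\le\frac mrF_r(p+y)\le2(1+72y^2m)F_m(p).$$
Average over $y$ and use (3). ∎

**Proof of Lemma 3.3.** The density of $\Pr$ with respect to $\Pr_*$ on $\mathcal F_t$ is $\mathbb E_y\ell$. By (10), we may compute $\|\cdot\|_j$ under $\Pr_*$ at the cost of constants. Put $h=a_j/m_j$ and $\nu(t,w)=\Pr_*(A_t=1,W_t=w)$.

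*Upper bound on $\nu$.* Regularity gives $\Pr_*(k\ge m_j/4)\le64h$, and hence $\|1\|_j^2\le Ca_j$. For $t\in I_j$, the last $t-m_j/4\ge m_j/4$ bits in $W_t$ are independent of the event $\{k\ge m_j/4\}$. Bounding the largest binomial atom gives $\nu(t,w)\le Ch/\sqrt{m_j}$. We may now assume $h>0$.

*Lower bound on $\nu$.* Regularity also gives
$$\mathbb E_*(k\wedge m_j)^2\le4\sum_{i\le j}m_ia_i\le16m_j^2h.$$
The Burkholder–Davis–Gundy inequality states that $\mathbb E\max_s|M_s|^4\le C\,\mathbb E(\sum_s(M_s-M_{s-1})^2)^2$ for a martingale started at zero. Apply it to $W_s+(\theta-p)s$ stopped at $k\wedge m_j$, which is within $\sqrt{m_j}$ of the stopped $W$. We obtain
$$\Pr\nolimits_*\Big(\max_{s\le k\wedge m_j}|W_s|>B\sqrt{m_j}\Big)\le\frac{Ch}{(B-1)^4},$$
with $C$ independent of $B$. Fix $B$ so that this is at most $h/2$. Then $\sum_w\nu(t,w)\ge h/2$ for every $t\in I_j$.

Each row $t$ has at most $3B\sqrt{m_j}$ possible values of $w$. Call $w$ *heavy* if $\nu(t,w)\ge h/(12B\sqrt{m_j})$. The heavy points of a row have total mass at least $h/4$, so there are at least $c\sqrt{m_j}$ of them. Consequently
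$$\|Q\|_j^2\ge c\,a_j\ \operatorname*{avg}_{t\in I_j}\ \operatorname*{avg}_{w\text{ heavy in row }t}Q(t,w)^2.\tag{11}$$

*Interpolation.* Let $Z\subset[-1,1]$ be a subset of a grid of spacing $\gamma$, with $|Z|\ge\max\{\kappa/\gamma,\,4(d+1)\}$. Let $P$ be a complex polynomial of degree at most $d$. At least half the points of $Z$ satisfy $|P|^2\le2\operatorname{avg}_Z|P|^2$. Among these we can choose $d+1$ points with gaps at least $\kappa/(4(d+1))$. On the unit disc, the absolute values of their Lagrange basis polynomials sum to at most
$$\sum_{i=0}^d\frac{(8(d+1)/\kappa)^d}{i!\,(d-i)!}\le(16e/\kappa)^d.$$
Hence $\max_{|z|\le1}|P(z)|^2\le2(16e/\kappa)^{2d}\operatorname{avg}_Z|P|^2$.

Apply this in the variable $w/(B\sqrt{m_j})$ on each row's heavy points, and then in the variable $t/m_j$ on $I_j$. In both cases $\kappa$ is an absolute constant. With (11), we get $a_j\max_{\Omega_j}|Q|^2\le C^{d+1}\|Q\|_j^2$. Parseval's identity gives $\|\beta_j(Q)\|\le\max_{\Omega_j}|Q|$. ∎

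**Proof of Lemma 3.4.** (a) For $j=0$, take $Q_0=p-\theta$. For $j\ge1$ we have $m\le2(m-1)$. Put $r=\lceil q\rceil-2$ and $\rho=\sigma\sqrt m$.

Let $\ell_r$ be the Taylor polynomial of $\ell$ in $y$ of degree $r$. Its coefficient of $y^i$ is a polynomial in $(t,w)$ of degree at most $i$, and vanishes at the origin if $i\ge1$. By (8) and Cauchy's estimate, this coefficient is at most $Cm_j^{i/2}$ on $\Omega_j$.

At active times, $|\ell-\ell_r|\le C(|y|\sqrt{m_j})^{q-1}$ for all $y\in[-p,1-p]$. When $|y|\sqrt{m_j}\le1/12$, this follows from Cauchy's estimate and $r+1\ge q-1$. Otherwise it follows from (9) and $r\le q-1$.

Put $H_1=\mathbb E_y[y\ell_r]$ and $H_0=\mathbb E_y\ell_r-1$. On $\Omega_j$ we have $|H_1|\le C\sigma$ and $|H_0|\le C\rho\le1/4$. Also $H_1(0,0)=0$. At active times,
$$\mathbb E_y[y\ell]=H_1+O(\sigma\rho^{q-1}),\qquad \mathbb E_y\ell=1+H_0+O(\rho^{q-1}).$$
So $Q_j=p-\theta+H_1\sum_{i=0}^r(-H_0)^i$ is within $O(\sigma\rho^{q-1})$ of $g$ at these times. Its degree is at most $r(r+1)$. It is bounded by $C/\sqrt m$ on $\Omega_j$, which bounds $\|\beta_j(Q_j)\|$.

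(b) By (8), there is $c_2$ such that $|\ell-1|\le1/2$ on $4\Omega_J$ whenever $|y|\le c_2/\sqrt m$. Define $g_0$ like $g$, with both expectations restricted to these $y$. Then $g_0$ is analytic and bounded by $C/\sqrt m$ on $4\Omega_J$. By (9) and (10), at the origin and at active times,
$$|g-g_0|\le C\Pr(|y|>c_2/\sqrt m)\le1/(2n\sqrt m),$$
provided that the constant in $\sigma^2m\le c/\mathcal L$ is small.

In the scale-$J$ coordinates, the Taylor coefficients of $g_0$ of total degree $i$ are at most $C4^{-i}/\sqrt m$. Take $Q$ to be the truncation of this series at degree $d$. ∎

## B Proofs from Sections 3.2 and 3.3

**Proof of Lemma 3.6.** If $m=1$, only block $0$ is present, with $\Gamma_0=\mu$, $b_0=\mu(p-\theta)$ and $\mathbb EX_0^2\le\mu$. The facts used below are then immediate. Otherwise (3) holds and the lemmas of Section 3.1 apply.

By Lemma 3.1,
$$\mathbb E\|\tilde\Gamma_j-\Gamma_j\|\le C\big(\sqrt{m_j\mu/N}+\sqrt{mm_j}/(\epsilon N)\big).$$
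These bounds sum geometrically. So, with probability at least $0.95$,
$$\sum_j\|\tilde\Gamma_j-\Gamma_j\|\le C\sqrt m\,\mu V_N.\tag{12}$$
Condition on releases from the first group that satisfy (12).

For regular $j$ with $m_j\ge C(d+1)^2$, Lemma 3.3 gives $\lambda_{\min}(\Gamma_j)\ge ca_j$. The smaller scales satisfy $\sum a_j\le Ca_0=C\Gamma_0$. By Lemma 3.2, therefore, $\sum_j\lambda_{\min}(\Gamma_j)\ge c\mu$. Since $\mu\ge mG_K$, we have
$$\sqrt m\,V_N\le2(\epsilon NG_K)^{-1/2},\tag{13}$$
which is small by assumption. Weyl's inequality and (12) give $\sum_j\lambda_j\ge c\mu$.

By Lemma 3.4(a),
$$\sum_j\|b_j-\Gamma_j\beta_j(Q_j)\|\le C\mu\sigma^q(m-1)^{(q-1)/2}.$$
By construction, $v_j^\top\tilde\Gamma_j\beta_j(Q_j)=\lambda_j(p-\theta)$. Combining these with (12) and $\|\beta_j(Q_j)\|\le C/\sqrt m$ yields
$$\Big|\mathbb EY-(p-\theta)\sum_j\lambda_j\Big|\le C\mu\big(\sigma^q(m-1)^{(q-1)/2}+V_N\big).$$
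Lemma 3.1 gives $\mathbb EY^2\le C\mu$, so $|\tilde Y-\mathbb EY|\le C\mu V_N$ with probability at least $0.95$. Divide by $\sum_j\lambda_j$. ∎

**Finding a pilot.** Suppose that (2) holds and $m\operatorname{Var}(\mathcal D)\le c$. We use half the users to find $\theta\in[1/3,2/3]$ with $|\theta-p|\le1/\sqrt m$.

Start from $\theta_0=1/2$, which suffices when $m=1$. For $j=0,\dots,J-1$, run Refine$(\theta_j,m_j)$ with $q=2$ on $O(\log2J)$ fresh pairs of groups, each of size $N\ge cn/(J\log2J)$. Let $\theta_{j+1}$ be the median of the outputs, projected onto $[1/3,2/3]$.

If $|\theta_j-p|\le m_j^{-1/2}$, then by Lemma 3.6, (13) and (2), each output is within
$$C\operatorname{Var}(\mathcal D)\sqrt{m_j}+C(\epsilon NG_Km_j)^{-1/2}\le m_{j+1}^{-1/2}$$
of $p$ with probability at least $0.9$. The median fails with probability at most $1/(10J)$. Hence $\theta=\theta_J$ is a valid pilot with probability at least $0.9$.

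Here and below, each user belongs to one group, and the releases from that group are $\epsilon$-DP given the earlier outputs. The full estimators are therefore $\epsilon$-DP.

**Proof of Theorem 3.5.** Let $m^*$ attain $R_q$, and put $\bar m=\max\{1,c/\sigma^2\}$. Let $m$ be the largest power of two not exceeding $\min\{m^*,\bar m\}$.

If $m^*\le\bar m$, then $V(m)\le\sqrt2\,V(m^*)$ by (1). Otherwise $m^*\ge2$ and $R_q\ge\sigma^q(m^*/2)^{(q-1)/2}\ge c\sigma$, while $V(m)\le2/\sqrt m\le C\sigma$. In both cases,
$$\sigma^q(m-1)^{(q-1)/2}+V(m)\le CR_q.$$
Find a pilot, and run Refine$(\theta,m)$ on the other users with $N=\lfloor n/4\rfloor$. Since $\mu\ge S(m)/n$, we have $V_N\le CV(m)$. Lemma 3.6 gives the result with probability at least $0.8$. ∎

**Proof of Theorem 3.7.** Let $m^*$ attain $U(K_\sigma)$, and let $m$ be the largest power of two not exceeding $\max\{1,cm^*/\mathcal L\}$. By (1), $V(m)\le C\sqrt{\mathcal L}\,U(K_\sigma)$, so it suffices to achieve error $\mathcal L^CV(m)$. If $m=1$, use Lemma 3.6. Otherwise $\sigma^2m\le2c/\mathcal L$ and $\operatorname{Var}(\mathcal D)\le2\sigma^2$. Find a pilot, and take $d$ and $Q$ from Lemma 3.4(b).

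*The estimator.* From the other users, release Laplace-noised averages $\tilde\Gamma_j,\tilde b_j$ of all the $\Phi_j,X_j$, dividing the budget equally among the $O(\mathcal L^5)$ entries. Let $\hat Q$ minimize
$$\max_j\|\tilde b_j-\tilde\Gamma_j\beta_j(\hat Q)\|$$
over $\Pi_d$, subject to $\|\beta_J(\hat Q)\|\le C_0/\sqrt m$. Output $\theta+\hat Q(0,0)$.

By Lemma 3.1 and Markov's inequality, with probability at least $0.9$,
$$\|\tilde b_j-b_j\|+\|\tilde\Gamma_j-\Gamma_j\|/\sqrt m\le\mathcal L^C\mu V(m)\qquad\text{for all }j.$$
The polynomial $Q$ is feasible, and $\|b_j-\Gamma_j\beta_j(Q)\|\le(d+1)\mu/(n\sqrt m)\le\mathcal L^C\mu V(m)$.

Put $H=\hat Q-Q$ and $M_j=\|\beta_j(H)\|$. The triangle inequality gives $\|\Gamma_j\beta_j(H)\|\le\mathcal L^C\mu V(m)$, and so
$$\|H\|_j^2\le\mathcal L^C\mu V(m)\,M_j,\qquad |H(0,0)|=M_0\le\dots\le M_J\le C/\sqrt m.\tag{14}$$
Since $Q(0,0)$ is within $V(m)$ of $p-\theta$, it remains to show that $M_0\le\mathcal L^CV(m)$.

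*Finding many regular scales.* Let $j^*$ maximize $\bar a_j$. By Lemma 3.2, $\bar a_{j^*}\ge c\mu/\mathcal L$. Put $r=\lceil C_2\log\mathcal L\rceil$, where $C_2$ is an absolute constant chosen at the end.

Suppose first that $2^{j^*-r}$ is below the threshold $C(d+1)^2$ of Lemma 3.3. Then $a_0\ge\bar a_{j^*}/(2m_{j^*})\ge\mu/\mathcal L^C$. Since $\|H\|_0^2=a_0M_0^2$, the claim follows from (14).

Otherwise consider the $r$ scales $j^*-r<j\le j^*$. The relations $\bar a_j=a_j+\bar a_{j-1}/2$ and $a_j\le2a_{j-1}$ show that $\bar a_{j-1}\ge\frac25\bar a_j$ always, and that $\bar a_{j-1}\ge\frac32\bar a_j$ if $j$ is irregular. If $x$ of these scales are regular, the maximality of $j^*$ gives $(3/2)^{r-x}(2/5)^x\le1$. Hence $x\ge r/4$.

Each of these regular scales has $a_j\ge\frac14(2/5)^r\bar a_{j^*}\ge\mu/\mathcal L^C$. By (14), it satisfies
$$\|H\|_j^2\le a_j\,\omega M_j,\qquad\text{where }\omega=\mathcal L^CV(m).$$

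*Propagating smallness.* Let $j$ be one of these regular scales, with $j+s\le J$, where $s\ge4$ is a constant chosen below. For $1\le i\le d+1$, write $H=H'+H''$, where $H'$ contains the terms of degree less than $i$. The absolute values of the scale-$j$ coefficients of $H''$ sum to at most
$$\sum_{l\ge i}(l+1)2^{-sl/2}M_{j+s}\le2\cdot2^{(1-s/2)i}M_{j+s}=:\tau.$$
Thus $\|\beta_j(H'')\|\le\tau$ and $\|H''\|_j\le\tau\|1\|_j\le C\tau\sqrt{a_j}$. Applying Lemma 3.3 to $H'$, with degree $i-1$, gives
$$M_j\le C^i\big(\sqrt{\omega M_j}+\tau\big).$$
Choose $s$ large in terms of this absolute constant, and use the AM–GM inequality. We obtain
$$M_j\le C_3^{\,i}\,\omega+2^{-i}M_{j+s},$$
where $s$ and $C_3>1$ do not depend on $C_2$. When $i=d+1$ we have $H''=0$, and the second term can be dropped. So the inequality holds for every $i\ge1$.

Put $u_j=\log\max\{1,M_j/\omega\}$ and $\chi=\log C_3/\log(2C_3)<1$. Taking $i=\lfloor u_{j+s}/\log(2C_3)\rfloor+1$ gives
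$$u_j\le\chi u_{j+s}+C.$$
The sequence $u_j$ is nondecreasing, and $u_J\le C\mathcal L$ by (1) and (14). We can choose at least $r/(4s)-1$ of the regular scales to be at most $J-s$ and pairwise at least $s$ apart. Iterating over them gives
$$u_0\le C+C\mathcal L\,\chi^{r/(4s)-1}.$$
This is bounded by a constant when $C_2$ is large, so $M_0\le C\omega$. ∎

## C Proofs from Sections 4 and 5

**Proof of Lemma 4.2.** Expectations are under $P_0$.

(a) Let $f_1=f\mathbf 1\{|f|\le\epsilon/2\}$ and $f_2=f-f_1$. Then $\mathbb Ef_1^2\le\mathbb E\psi(f)$ and $\epsilon\,\mathbb E|f_2|\le2\,\mathbb E\psi(f)$.

The measure $P'=(1+f_1-\mathbb Ef_1)P_0$ is a probability law with $\mathrm{KL}(P'\|P_0)\le\mathbb Ef_1^2$. By Pinsker's inequality, $(P')^n$ and $P_0^n$ are within $10^{-3}$ in total variation.

Since $\mathbb Ef_1=-\mathbb Ef_2$, the laws $P'$ and $P_1$ are within $\mathbb E|f_2|$ in total variation. Changing one user's string moves the output law by at most $e^\epsilon-1+\delta\le3\epsilon$. Replacing $P'$ by $P_1$ one user at a time, with an optimal coupling, therefore moves the output law by at most $3\epsilon n\,\mathbb E|f_2|\le6\cdot10^{-6}$.

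(b) If $|f|>10^{-3}$, then $\psi(f)\ge10^{-3}\epsilon|f|$. Hence
$$P_0(E)-P_1(E)\le10^{-3}P_0(E)+\frac{10^3}{\epsilon}\mathbb E\psi(f)\le10^{-3}P_0(E)+\frac{10^{-3}}{\epsilon n}\le0.002\,P_0(E).\qquad∎$$

**Proof of Corollary 5.1.** By Theorems 3.5 and 3.7, it suffices to prove that
$$R_q\le C_qn^{1/(2q)}U(K_\sigma)\qquad\text{and}\qquad U(K_\sigma)\le C\log(2K)\,\alpha_{\rm ind}.$$

For the first inequality, let $m\le K_\sigma$, so that $\sigma^2m\le2$, and put $m'=\lceil mn^{-1/q}\rceil$. By (1), $V(m')\le n^{1/(2q)}V(m)$, and
$$\sigma^q(m'-1)^{(q-1)/2}\le2^{q/2}n^{1/(2q)}(nm)^{-1/2}\le2^{q/2}n^{1/(2q)}V(m).$$

For the second, let $m$ attain $\alpha_{\rm ind}$, and let $Z$ be the corresponding denominator. Let $m'$ range over the values $\min\{2^im,K_\sigma\}$ for $0\le i\le\lceil\log_2K\rceil$. Pointwise,
$$\min\{\bar k,\sqrt{\bar km}\}\le\sqrt2\sum_{m'}\sqrt{m/m'}\,(k\wedge m').$$
To see this, use the term $m'=m$ if $\bar k\le m$, and a term with $m'\in[\bar k,2\bar k]$ otherwise. Taking expectations, some $m'\in[m,K_\sigma]$ satisfies
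$$Z\le C\log(2K)\sqrt{m/m'}\,S(m')\le C\log(2K)\sqrt{S(m)S(m')},$$
where the last step uses the concavity of $S$. These two bounds on $Z$ control the two terms of $V(m')$, and give
$$V(m')\le C\log(2K)\,\frac{\sqrt{S(m)}+\sqrt m/\epsilon}{Z}\le C\log(2K)\,\alpha_{\rm ind}.\qquad∎$$
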